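# Sharp limits of Bernstein–von Mises for the error standard deviation under sequential designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider nonparametric regression with Gaussian errors, where the design points may depend on earlier responses, and determine when a Bayes procedure can estimate the error standard deviation efficiently. If the prior on the regression function satisfies the usual conditions for a contraction rate $\varepsilon_n$ with $n\varepsilon_n^4\to0$, then a Bernstein–von Mises theorem holds under every design. For $\beta$-smooth functions of $d$ variables this means $\beta>d/2$. Our main result is that no prior can lower this threshold. For $d/4<\beta<d/2$, every procedure that obeys the likelihood principle fails to be $\sqrt n$-consistent under some two-stage designs, although a simple estimator is efficient under all of them. We also find the exact minimax rate for every number of stages. For fully sequential designs it is attained, for all $\beta$ at once, by a single prior.

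**AMS subject classifications:** Primary 62G08, 62L05; secondary 62C10, 62C20, 62G20.

**Keywords and phrases:** Nonparametric regression, error variance, semiparametric Bernstein–von Mises, sequential design, likelihood principle, minimax rate.

## 1. Introduction

This paper is about the smoothness that a Bayes procedure needs in order to learn the noise level of a regression model efficiently. The observations are

$$Y_i=f_0(x_i)+\sigma_0Z_i,\qquad i=1,\dots,n, \tag{1.1}$$

with independent standard normal $Z_i$, an unknown function $f_0$ and an unknown $\sigma_0>0$. A prior on $(f,\sigma)$ has the Bernstein–von Mises (BvM) property if the posterior of $\sigma$ behaves as if $f_0$ were known, that is, if

$$\sup_A\Big|\Pi\big(\sqrt n(\sigma-\sigma_0)\in A\mid\text{data}\big)-N\big(\Delta_n,\tfrac12\sigma_0^2\big)(A)\Big|\to0,\qquad \Delta_n=\frac{\sigma_0}{2\sqrt n}\sum_{i=1}^n(Z_i^2-1), \tag{1.2}$$

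in probability.

De Jonge and Van Zanten (2013), building on Castillo (2012), proved (1.2) for arbitrary fixed designs. They assume the standard conditions for a contraction rate $\varepsilon_n$ for $f$, a bound on an entropy integral, and

$$n\varepsilon_n^4\to0. \tag{1.3}$$

If $f_0$ is $\beta$-smooth on $[0,1]^d$, the best rate is $\varepsilon_n=n^{-\beta/(d+2\beta)}$, and (1.3) reads $\beta>d/2$. For an adaptive spline prior they obtain (1.2) when $\beta>d$.

Frequentist methods need less. On a regular grid the minimax rate for $\sigma$ is $n^{-1/2}\vee n^{-2\beta/d}$, so the critical smoothness is $d/4$ (Wang, Brown, Cai and Levine (2008), Cai, Levine and Wang (2009)). For random designs see Shen, Gao, Witten and Han (2020), Dobriban, Mukherjee, Robins and Wang (2026) and Aronow and Lopatto (2026). Biased semiparametric posteriors have been found for several families of priors; see Castillo and Rousseau (2015) and, for error variances, Finocchio and Schmidt-Hieber (2020) and Wakayama (2026). As Finocchio and Schmidt-Hieber point out, examples with particular priors do not tell us whether the prior or the Bayesian method is at fault. The same question can be asked about the gap between $d/4$ and $d/2$.

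We answer it for experiments in which $x_i$ may be chosen in the light of $Y_1,\dots,Y_{i-1}$. This is a natural range of application for a Bayes procedure, because the rule that produced the design points cancels from Bayes' formula. Indifference to that rule is an instance of the likelihood principle (Berger and Wolpert (1988)). We prove three results.

First, (1.3) is sufficient under every sequential design (Theorem 2.1). No entropy integral is needed, and the prior on $\sigma$ need not have compact support. Without (1.3), the posterior of $\sigma$ contracts at the rate $n^{-1/2}\vee\varepsilon_n^2$.

Second, the threshold $d/2$ cannot be lowered by any choice of prior, even if the experiment has only two stages (Theorem 2.2). For $d/4<\beta<d/2$, every procedure that depends on the data only through the likelihood function has worst-case error at least of order $(n\log n)^{-2\beta/(d+2\beta)}$. This is larger than $n^{-1/2}$ by a power of $n$. Yet computing residuals within each stage gives an efficient estimator under all two-stage designs. The loss is therefore due to the likelihood principle itself.

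Third, the minimax rate over all estimators, for designs with $R$ stages, is

$$n^{-1/2}\vee\min\big\{(R/n)^{2\beta/d},\ n^{-2\beta/(d+2\beta)}\big\}$$

(Theorem 2.4). For fully sequential designs, (1.3) is thus necessary for efficiency by any method, even one that knows the design rule. A single prior attains the optimal rate for these designs for every $\beta$ (Theorem 3.2). In summary, uniformly over Hölder balls:

| Designs allowed | An efficient estimator exists | Some prior satisfies (1.2) under all these designs |
|---|---|---|
| two stages | if and only if $\beta>d/4$ | yes if $\beta>d/2$, no if $\beta<d/2$ |
| any number of stages | if and only if $\beta>d/2$ | if and only if $\beta>d/2$ |

The closest relative of the second result is the example of Robins and Ritov (1997). We borrow from it the idea of pairing the design with the nuisance function in the worst case. Their successful estimator uses the known sampling probabilities, whereas ours only needs to know to which stage each observation belongs. Ritov, Bickel, Gamst and Kleijn (2014) construct, for a given prior, a stopping time that biases the Bayes estimator of a vector of means.

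The effect of sequential sampling on linear regression has been studied since Lai and Wei (1982). Lower bounds for linear functionals of the coefficients are due to Lattimore (2023) and Lin, Ying, Ghosh, Khamaru and Zhang (2023). Conditions like (1.3) are known to be necessary for certain functionals when no structure is assumed on the nuisance (Balakrishnan, Kennedy and Wasserman (2023)). Our lower bounds hold on Hölder balls of known smoothness.

Two questions are left open. One is the boundary case $\beta=d/2$ for two-stage designs. The other is whether, for fixed designs only, one design-independent prior can combine (1.2) with optimal rates for $f$ below $d/2$.

Section 2 states the general results, after a parametric illustration. Specific priors are treated in Section 3. We prove the BvM theorem in Section 4 and the lower bounds in Section 5. The appendix contains two standard computations.

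## 2. General results

### 2.1. Prelude: A signal that looks like noise

Consider the linear model $Y_i=\langle\xi,x_i\rangle+\sigma Z_i$, $i\le m$, with $x_i$ in the unit disc of $\mathbb R^2$. Draw $\xi$ from $N(0,\sigma^2I/m)$, and let $\mu_i$ and $V_i$ be its conditional mean and covariance given $Y_1,\dots,Y_{i-1}$. Since

$$V_i^{-1}=\sigma^{-2}\Big(mI+\sum_{j<i}x_jx_j^T\Big)\le 2m\sigma^{-2}I,$$

we can choose $x_i$ in the disc such that

$$\langle\mu_i,x_i\rangle=0,\qquad x_i^TV_ix_i=\frac{\sigma^2}{2m}.$$

Given the past, $Y_i$ is then centered normal with variance $\sigma^2(1+1/(2m))$. So the data have exactly the law they would have with $\xi=0$ and this larger error variance.

Combining $p/2$ independent copies gives a linear model with $p$ coefficients and $n=mp/2$ observations, in which $\sigma^2$ cannot be distinguished from $\sigma^2(1+p/(4n))$. Under a fixed design, a correction for degrees of freedom removes errors of order $p/n$. Under this design, which samples at a zero of the current fit, no method removes them.

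### 2.2. Bernstein–von Mises under sequential designs

A *design* $\mathcal D$ is a set of measurable rules $x_i=x_i(U,Y_1,\dots,Y_{i-1})$ with values in a space $\mathcal X$. Here $U$ is a randomization independent of the errors. The design has $R$ *stages* if there are fixed integers $0=n_0\le\dots\le n_R=n$ such that, for $n_{r-1}<i\le n_r$, the point $x_i$ depends only on $U,Y_1,\dots,Y_{n_{r-1}}$. Fixed designs have one stage, and every design has $n$ stages.

The law of the data is denoted by $\mathbb P^{\mathcal D}_{f,\sigma}$. For every design the likelihood is proportional to

$$\sigma^{-n}\exp\Big(-\frac1{2\sigma^2}\sum_{i=1}^n(Y_i-f(x_i))^2\Big). \tag{2.1}$$

We fix an interval $\Sigma=[\underline\sigma,\bar\sigma]$, with $0<\underline\sigma<\bar\sigma$, of possible true values $\sigma_0$. In our positive results the prior is $\Pi=\Pi_f\times\Pi_\sigma$. The law $\Pi_\sigma$ has a density on $(0,\infty)$ that is positive and continuous near $\Sigma$. The law $\Pi_f$ lives on a space $\mathcal F$ of bounded functions, in which uniform balls are measurable and $(f,x)\mapsto f(x)$ is jointly measurable. We write $\|g\|_n^2=n^{-1}\sum g^2(x_i)$, and $N(\varepsilon,\mathcal G,\|\cdot\|_\infty)$ for covering numbers.

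**Theorem 2.1.** *Let $\mathcal F_0$ be a set of bounded measurable functions, and let $\tilde\varepsilon_n\le\varepsilon_n\to0$ with $n\tilde\varepsilon_n^2\ge\log n$. Suppose there is a $c_1>0$, and for every $c_2>0$ there are $c_3>0$ and measurable $\mathcal F_n\subset\mathcal F$, such that for large $n$,*

$$\inf_{f_0\in\mathcal F_0}\Pi_f(\|f-f_0\|_\infty\le\tilde\varepsilon_n)\ge e^{-c_1n\tilde\varepsilon_n^2}, \tag{2.2}$$

$$\Pi_f(\mathcal F\setminus\mathcal F_n)\le e^{-c_2n\tilde\varepsilon_n^2},\qquad \log N(\varepsilon_n,\mathcal F_n,\|\cdot\|_\infty)\le c_3n\varepsilon_n^2. \tag{2.3}$$

*Then there is an $M>0$ such that, for every $M_n\to\infty$,*

$$\Pi\big(\|f-f_0\|_n\le M\varepsilon_n,\ |\sigma-\sigma_0|\le M\varepsilon_n^2+M_nn^{-1/2}\mid\text{data}\big)\to1. \tag{2.4}$$

*If $n\varepsilon_n^4\to0$, then (1.2) holds. Both limits are in probability, uniformly over $f_0\in\mathcal F_0$, $\sigma_0\in\Sigma$ and all designs.*

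### 2.3. A lower bound for every prior

From now on $\mathcal X=[0,1]^d$. Let $C^\beta_B$ be the closed ball of radius $B>0$ for the usual Hölder norm $\|\cdot\|_\beta$, and put $\Theta_\beta=C_B^\beta\times\Sigma$. An estimator $T_n$ is called *efficient* if $\sqrt n(T_n-\sigma_0)-\Delta_n\to0$ in probability, uniformly over $\Theta_\beta$. If (1.2) holds uniformly, the posterior median is efficient.

A statistic or event is *symmetric* if it is determined by the pairs $(x_i,Y_i)$ and is unchanged when they are permuted. Every function of the likelihood (2.1) is symmetric. This covers the posterior for any joint prior on $(f,\sigma)$. The prior may depend on $n$, on $\beta$ and on the set of realized design points, and its hyperparameters may be fitted by marginal likelihood.

**Theorem 2.2.** *Let $d/4<\beta<d/2$. There is a $c>0$ such that every sequence of symmetric estimators satisfies*

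$$\liminf_{n\to\infty}\ \sup_{\mathcal D}\ \sup_{(f,\sigma)\in\Theta_\beta}\mathbb P^{\mathcal D}_{f,\sigma}\Big(|T_n-\sigma|\ge c\,(n\log n)^{-\frac{2\beta}{d+2\beta}}\Big)\ge\frac12,$$

*where $\mathcal D$ ranges over the two-stage designs.*

The designs in the proof are mild. The first stage takes equally many replicates at a number of grid points. The second stage doubles the replicates at each point with a probability between $1/4$ and $3/4$, which depends on the responses at that point.

The failure also occurs at fixed parameter values. We give $\Theta_\beta$ the metric $\|f-g\|_\infty+|\sigma-\tau|$, for which it is compact.

**Corollary 2.3.** *Let $d/4<\beta<d/2$, and let $\Pi_n$ be any sequence of priors on $(f,\sigma)$. For every $(f_0,\sigma_0)$ outside a meagre subset of $\Theta_\beta$, there is a sequence of two-stage designs under which the posterior median of $\sigma$ is not $\sqrt n$-consistent. In particular, (1.2) fails.*

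### 2.4. Minimax rates

For $1\le R_n\le n$, define

$$\rho_n=\min\big\{(R_n/n)^{2\beta/d},\ n^{-2\beta/(d+2\beta)}\big\}.$$

**Theorem 2.4.** *Let $\beta>0$.*

*(i) There are estimators, using only the data and the stage boundaries, such that $T_n-\sigma_0=O_P(n^{-1/2}\vee\rho_n)$ uniformly over $\Theta_\beta$ and all $R_n$-stage designs. If $\sqrt n\rho_n\to0$, they can be chosen efficient, uniformly over these designs.*

*(ii) There are $c>0$ and nonrandomized $R_n$-stage designs $\mathcal D_n$ such that every sequence of estimators satisfies*

$$\liminf_{n\to\infty}\ \sup_{(f,\sigma)\in\Theta_\beta}\mathbb P^{\mathcal D_n}_{f,\sigma}\big(|T_n-\sigma|\ge c(n^{-1/2}\vee\rho_n)\big)\ge\frac13 .$$

*If $\sqrt n\rho_n\not\to0$, no estimator is efficient under these designs.*

With $R_n=2$, part (i) gives an efficient estimator throughout the range of Theorem 2.2. In part (ii) there is one design for each $n$, and the estimator may be tailored to it. That part therefore also covers priors that depend on the design rule.

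## 3. Specific priors

### 3.1. Gaussian process and spline priors

Let $W$ be a centered Gaussian element of $C[0,1]^d$ with reproducing kernel Hilbert space $\mathbb H$. Its concentration function is

$$\varphi_{f_0}(\varepsilon)=\inf_{h\in\mathbb H:\|h-f_0\|_\infty<\varepsilon}\|h\|_{\mathbb H}^2-\log\mathbb P(\|W\|_\infty<\varepsilon).$$

By the *spline prior of order $q$* we mean the prior in Section 4 of De Jonge and Van Zanten (2013). It is a tensor-product spline with regularly spaced knots, a random number of cells and independent standard normal B-spline coefficients.

**Theorem 3.1.** *Assertion (1.2) holds uniformly over all designs in each of the following cases.*

*(a) $\Pi_f$ is Gaussian and $\varphi_{f_0}(\delta_n)\le n\delta_n^2$ for a sequence with $n\delta_n^4\to0$.*

*(b) $\Pi_f$ is the spline prior of order $q$ and $f_0\in C^\beta[0,1]^d$ with $d/2<\beta\le q$.*

*Proof.* In case (a) we may enlarge $\delta_n$ so that $n\delta_n^2\ge\log n$. In both cases there are sequences $\delta_n,\bar\delta_n$ and, for every $C>1$, sets $\mathcal F_n$ such that for large $n$,

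$$\Pi_f(\|f-f_0\|_\infty\le2\delta_n)\ge e^{-n\delta_n^2},\qquad \Pi_f(\mathcal F_n^c)\le e^{-Cn\delta_n^2},\qquad \log N(3\bar\delta_n,\mathcal F_n,\|\cdot\|_\infty)\lesssim n\bar\delta_n^2.$$

In case (a) this is Theorem 2.1 of Van der Vaart and Van Zanten (2008), with $\bar\delta_n=\delta_n$. In case (b) it is Theorem 4.2 of De Jonge and Van Zanten (2012), with both sequences equal to $n^{-\beta/(d+2\beta)}$ up to logarithmic factors. Apply Theorem 2.1 above with $\tilde\varepsilon_n=2\delta_n$ and $\varepsilon_n=3(\delta_n\vee\bar\delta_n)$. □

### 3.2. A prior with exact rates

Logarithmic factors can be avoided with a discrete prior, using the device of doubled code lengths from Barron and Cover (1991). Let $\mathcal I_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$. Let $u_I$ translate and dilate $I$ onto the unit cube. Take $G,J,S$ geometric on $\{0,1,\dots\}$ and integer variables $\xi_{I,\gamma}$ with $\mathbb P(\xi_{I,\gamma}=k)\propto(1+k^2)^{-1}$, all independent. Let $Q$ be the law of

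$$\sum_{j=0}^J2^{j-J-S}\sum_{I\in\mathcal I_j}\sum_{|\gamma|\le G}\xi_{I,\gamma}\,u_I^\gamma\,1_I,$$

where $\gamma$ runs over multi-indices. This law is discrete, and we define $\Pi_f(\{g\})\propto Q(\{g\})^2$. The prior does not depend on $n$, $\beta$, $B$ or the design.

**Theorem 3.2.** *For this prior and all $\beta,B>0$, (2.4) holds with $\varepsilon_n=n^{-\beta/(d+2\beta)}$, uniformly over $\Theta_\beta$ and all designs. If $\beta>d/2$, then (1.2) holds with the same uniformity.*

*Proof.* Let $f_0\in C^\beta_B$. Choose $G=\lceil\beta\rceil-1$, an integer $J$ with $2^{Jd}\asymp n\varepsilon_n^2$, and $S=\lceil J\beta\rceil$. Let $g_j$ be the piecewise Taylor polynomial of $f_0$ of degree $G$ on $\mathcal I_j$, and put $g_{-1}=0$. Then $\|g_j-f_0\|_\infty\lesssim2^{-j\beta}$. Hence the coefficients of $g_j-g_{j-1}$ in the basis $u_I^\gamma1_I$, $I\in\mathcal I_j$, are $O(2^{-j\beta})$.

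Round these coefficients to multiples of $2^{j-J-S}$ and sum over $j\le J$. This gives a function $g$ with $\|g-f_0\|_\infty\lesssim2^{-J\beta}\lesssim\varepsilon_n$, whose integer coefficients at level $j$ are $O(2^{(J-j)(\beta+1)})$. Therefore

$$-\log Q(\{g\})\lesssim 1+J+\sum_{j\le J}2^{jd}(1+J-j)\lesssim n\varepsilon_n^2 .$$

Since $\Pi_f(\{g\})\ge Q(\{g\})^2$, condition (2.2) holds for a multiple of $\varepsilon_n$.

The set $\{g:Q(\{g\})\ge e^{-t}\}$ has at most $e^t$ elements, and its complement has $\Pi_f$-mass $O(e^{-t})$. Taking for $t$ a large multiple of $n\varepsilon_n^2$ gives (2.3). Now apply Theorem 2.1. □

By Theorem 2.4(ii) with $R_n=n$, this prior has the minimax rate for $\sigma$ at every smoothness. It also shows that the rate in Theorem 2.2 is sharp up to the logarithm.

## 4. Proof of the Bernstein–von Mises theorem

We prove Theorem 2.1. To obtain uniformity, we let $f_0$, $\sigma_0$ and the design vary arbitrarily with $n$. No constant depends on them. We write $\mathbb P_0$ for the true law.

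Under $\mathbb P_{f,\sigma}$, the variable $Z_i=(Y_i-f(x_i))/\sigma$ is standard normal and independent of $U,Y_1,\dots,Y_{i-1}$. Successive conditioning gives, for bounded measurable $h$,

$$\mathbb E_{f,\sigma}\exp\Big(\sum h(x_i)Z_i-\frac12\sum h^2(x_i)\Big)=1. \tag{4.1}$$

By Markov's inequality, for $\|h\|_\infty\le\varepsilon$ and $u>0$,

$$\mathbb P_{f,\sigma}\Big(\sum h(x_i)Z_i>u\Big)\le e^{-u^2/(2n\varepsilon^2)}. \tag{4.2}$$

Define

$$s_f^2=\frac1n\sum(Y_i-f(x_i))^2,\qquad s=s_{f_0},\qquad H(f)=n(s_f^2-s^2).$$

Given $f$, the posterior of $\sigma$ depends on the data only through $s_f$. So it suffices to control $H(f)$ for most posterior draws. A bound over the whole sieve is not needed, which is why no entropy integral appears.

**Lemma 4.1.** *For some $M>0$, the posterior probability of*

$$\{\|f-f_0\|_n\le M\varepsilon_n,\ |H(f)|\le Mn\varepsilon_n^2\}$$

*tends to one in $\mathbb P_0$-probability.*

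*Proof.* Put $\kappa(t)=\log t+(t^{-2}-1)/2\ge0$, and note that $\kappa(1+u)=u^2+O(|u|^3)$. The log-likelihood ratio with respect to the truth is

$$\ell(f,\sigma)=\lambda(\sigma)-\frac{H(f)}{2\sigma^2},\qquad \lambda(\sigma)=n\kappa(\sigma_0/s)-n\kappa(\sigma/s).$$

Since $s^2=\sigma_0^2n^{-1}\sum Z_i^2$, we have $\sup\lambda=O_P(1)$.

*The denominator.* For $\sigma\in[\sigma_0,\sigma_0+1/n]$ we have $\lambda(\sigma)\ge n\log(\sigma_0/\sigma)\ge-1/\sigma_0$. Average $H(f)$ over $\Pi_f$ conditioned on the ball in (2.2). The result is at most $n\tilde\varepsilon_n^2-2\sigma_0\sum\bar h(x_i)Z_i$, for a fixed function $\bar h$ with $\|\bar h\|_\infty\le\tilde\varepsilon_n$. By (4.2) it is at most $2n\tilde\varepsilon_n^2$ with probability tending to one. Jensen's inequality, (2.2) and $n\tilde\varepsilon_n^2\ge\log n$ now give a $C_1$ such that the event

$$E=\Big\{\int e^\ell\,d\Pi\ge e^{-C_1n\tilde\varepsilon_n^2}\Big\}$$

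has probability tending to one.

*An upper bound for $H$.* On $E$, the set $\{\ell<-2C_1n\tilde\varepsilon_n^2\}$ has vanishing posterior mass. If $s^2\le2\sigma_0^2$ and $\sigma>b:=e^2\bar\sigma$, then

$$\ell\le n\log(\sigma_0/\sigma)+\frac{ns^2}{2\sigma_0^2}\le-n.$$

Since $H(f)=2\sigma^2(\lambda(\sigma)-\ell(f,\sigma))$, the posterior concentrates on

$$\sigma\le b,\qquad H(f)\le C_2n\varepsilon_n^2. \tag{4.3}$$

*Passing to a net.* For a jointly measurable, data-dependent set $A$ of parameters, Fubini's theorem gives

$$\mathbb E_0\,\Pi(A\mid\text{data})1_E\le e^{C_1n\tilde\varepsilon_n^2}\int\mathbb P_{f,\sigma}\big((f,\sigma)\in A\big)\,d\Pi(f,\sigma). \tag{4.4}$$

This is the usual change of measure, as in Ghosal and Van der Vaart (2007). With $c_2=C_1+1$, it shows that the posterior concentrates on $\mathcal F_n$.

Assign to each $f\in\mathcal F_n$, measurably, an element $f^*$ of a minimal $\varepsilon_n$-net such that $h=f-f^*$ has $\|h\|_\infty\le\varepsilon_n$. Under $\mathbb P_{f,\sigma}$,

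$$H(f^*)-H(f)=\sum h^2(x_i)+2\sigma\sum h(x_i)Z_i .$$

For $\sigma\le b$, this exceeds $(1+t)n\varepsilon_n^2$ with probability at most $\exp(-t^2n\varepsilon_n^2/(8b^2))$, by (4.2). Taking $t$ large in (4.4), we see that the posterior concentrates on

$$H(f^*)\le H(f)+C_3n\varepsilon_n^2. \tag{4.5}$$

*A lower bound on the net.* For an element $g$ of the net, (4.1) with $h=(g-f_0)/(2\sigma_0)$ states that

$$\mathbb E_0\exp\Big(-\frac{H(g)-\frac n2\|g-f_0\|_n^2}{4\sigma_0^2}\Big)=1.$$

By Markov's inequality and (2.3), with probability tending to one every such $g$ satisfies

$$H(g)\ge\frac n2\|g-f_0\|_n^2-4\bar\sigma^2(c_3+1)n\varepsilon_n^2. \tag{4.6}$$

Together, (4.3), (4.5) and (4.6) give

$$0\le\frac n2\|f^*-f_0\|_n^2\le H(f)+C_4n\varepsilon_n^2\le(C_2+C_4)n\varepsilon_n^2,$$

which yields both bounds of the lemma. □

The conditional posterior of $\sigma$ given $f$ is $Q_{n,s_f}$, where

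$$Q_{n,t}(d\sigma)\propto e^{-n\kappa(\sigma/t)}\,\Pi_\sigma(d\sigma).$$

Let $t_n$ be any sequence whose distance to $\Sigma$ tends to zero. Since $\kappa$ is bounded away from zero outside every neighborhood of $1$, the $Q_{n,t_n}$-mass outside a fixed small interval around $t_n$ vanishes. Inside that interval, the substitution $\sigma=t_n+v/\sqrt n$ and dominated convergence along subsequences give

$$d_{TV}\big(Q_{n,t_n},\,N(t_n,t_n^2/(2n))\big)\to0,$$

where $d_{TV}$ is the total variation distance.

Uniformly on the set of Lemma 4.1 we have $|s_f-s|=O_P(\varepsilon_n^2)$, with a fixed constant on an event of probability tending to one. Moreover $\sqrt n(s-\sigma_0)=\Delta_n+o_P(1)$. Integrating over the posterior of $f$ gives (2.4). If $\sqrt n\varepsilon_n^2\to0$, all these conditional laws are within $o_P(1)$ in total variation of $N(\sigma_0+\Delta_n/\sqrt n,\sigma_0^2/(2n))$. This proves (1.2). □

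## 5. Proofs of the lower bounds

Both constructions divide $[0,1]^d$ into $k^d$ cubes of side $1/k$, with lower corners $t_j$. If the functions $\chi_j$ come from a fixed finite set of $C^\beta$ functions with compact support in $(0,1)^d$, then

$$\Big\|\sum_j\chi_j(k(\cdot-t_j))\Big\|_\beta\lesssim k^\beta, \tag{5.1}$$

because the summands have disjoint supports. Such sums vanish at the origin.

### 5.1. Two stages at a single design point

For a density $p$ on $\mathbb R$ and a symmetric function $\alpha:\mathbb R^m\to[0,1]$, consider the following experiment. Draw $y_1,\dots,y_m$ from $p$. With probability $\alpha(y_1,\dots,y_m)$, draw $m$ further values from $p$. Report all values in random order. We denote the law of the report by $\mathcal L(p,\alpha)$.

Let $p_\pm$ be the $N(\pm a,1)$ densities and put $p_0=(p_++p_-)/2$. The next lemma says that one random sign shared by all observations can be made to look like a fresh sign for each observation.

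**Lemma 5.1.** *There is a $c_0>0$ such that, if $n\ge3$ and $ma^2\log n\le c_0$, there are symmetric functions $\alpha_+,\alpha_-,\alpha_0:\mathbb R^m\to[1/4,3/4]$ with*

$$d_{TV}\Big(\tfrac12\mathcal L(p_+,\alpha_+)+\tfrac12\mathcal L(p_-,\alpha_-),\ \mathcal L(p_0,\alpha_0)\Big)=O(n^{-2}).$$

*Under $\mathcal L(p_0,\alpha_0)$, the second sample is drawn with probability $1/2+O(n^{-2})$. All constants are universal.*

*Proof.* For symmetric integrable functions $u$ on $\mathbb R^s$ and $v$ on $\mathbb R^t$, let $u\circ v$ be the average of $u\otimes v$ over all permutations of its $s+t$ arguments. This product is bilinear, commutative and associative, and $\|u\circ v\|_1\le\|u\|_1\|v\|_1$. The $s$th power $p^{(s)}$ of a density is the ordinary product density.

With $g=\alpha p^{(m)}$, the law $\mathcal L(p,\alpha)$ has density

$$p^{(m)}-g\ \text{ on }\mathbb R^m,\qquad g\circ p^{(m)}\ \text{ on }\mathbb R^{2m}. \tag{5.2}$$

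We first match these densities exactly, ignoring the constraints on $\alpha$. Define probability densities on $\mathbb R^{m-1}$ by

$$h_\pm=\frac1m\sum_{s=0}^{m-1}p_\pm^{(s)}\circ p_0^{(m-1-s)}.$$

Telescoping gives $p_\pm^{(m)}-p_0^{(m)}=m(p_\pm-p_0)\circ h_\pm$. Since $p_+-p_0=-(p_--p_0)$, commutativity yields

$$h_-\circ\big(p_+^{(m)}-p_0^{(m)}\big)+h_+\circ\big(p_-^{(m)}-p_0^{(m)}\big)=0. \tag{5.3}$$

Set

$$g_\pm=\tfrac32\,p_0\circ h_\mp-p_0^{(m)},\qquad g_0=\tfrac12\sum_\pm g_\pm-\tfrac12\sum_\pm\big(p_\pm^{(m)}-p_0^{(m)}\big).$$

Each of these functions integrates to $1/2$. By the definition of $g_0$,

$$\tfrac12\sum_\pm\big(p_\pm^{(m)}-g_\pm\big)=p_0^{(m)}-g_0. \tag{5.4}$$

By (5.3),

$$\sum_\pm g_\pm\circ\big(p_\pm^{(m)}-p_0^{(m)}\big)=-p_0^{(m)}\circ\sum_\pm\big(p_\pm^{(m)}-p_0^{(m)}\big),$$

and hence

$$\tfrac12\sum_\pm g_\pm\circ p_\pm^{(m)}=g_0\circ p_0^{(m)}. \tag{5.5}$$

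For $l\in\{+,-,0\}$, let $\alpha_l$ be $g_l/p_l^{(m)}$ truncated to $[1/4,3/4]$. In view of (5.2), (5.4) and (5.5), both assertions follow from

$$\|\alpha_lp_l^{(m)}-g_l\|_1=O(n^{-2}). \tag{5.6}$$

To prove (5.6), put $q=4\log n$ and $u=qma^2\le4c_0$, and assume $c_0\le1/4$. Below, $\|\cdot\|_q$ is the norm of $L^q(p_0^{(m)})$. For $I\subset\{1,\dots,m\}$ let $T=\sum_{i\in I}y_i$ and

$$X=\log\prod_{i\in I}\frac{p_\pm}{p_0}(y_i)=\pm aT-\sum_{i\in I}\log\cosh(ay_i).$$

Since $0\le\log\cosh v\le v^2/2$,

$$|e^X-1|\le\Big(a|T|+\frac{a^2}2\sum_{i\in I}y_i^2\Big)e^{a|T|}.$$

Under $p_0$ we have $\mathbb Ee^{ty_i}\le e^{t^2}$ for all $t$. It follows that $\|T\|_{2q}\lesssim\sqrt{qm}$, $\|y_i^2\|_{2q}\lesssim q$ and $\|e^{a|T|}\|_{2q}\le2e^{2u}$. By Hölder's inequality, $\|e^X-1\|_q\lesssim\sqrt u$.

Each of the two functions

$$\frac{g_l}{p_0^{(m)}}-\frac12,\qquad \frac{p_l^{(m)}}{p_0^{(m)}}-1$$

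is a linear combination of functions $e^X-1$, with coefficients of total absolute value at most $3$. For $c_0$ small, both therefore have $L^q$-norm at most $1/(10e)$. By Markov's inequality, both are at most $1/10$ in absolute value outside a set of $p_0^{(m)}$-probability $2e^{-q}=2n^{-4}$. Outside this set no truncation takes place. Finally, $(\alpha_lp_l^{(m)}-g_l)/p_0^{(m)}$ has $L^2$-norm at most $2$, so the Cauchy–Schwarz inequality gives (5.6). □

### 5.2. Proofs of Theorem 2.2 and Corollary 2.3

**Proposition 5.2.** *Let $d/4<\beta<d/2$ and $B,\sigma>0$. There are numbers $a_n\asymp(n\log n)^{-\beta/(d+2\beta)}$, integers $K=K_n$, functions $f_\xi\in C_B^\beta$ with $\|f_\xi\|_\infty\le a_n$, and two-stage designs $\mathcal D_0$ and $\mathcal D_\xi$, for $\xi\in\{-1,1\}^K$, such that*

$$\sup_{A\text{ symmetric}}\Big|2^{-K}\sum_\xi\mathbb P^{\mathcal D_\xi}_{f_\xi,\sigma}(A)-\mathbb P^{\mathcal D_0}_{0,\sigma_n}(A)\Big|\to0,\qquad \sigma_n^2=\sigma^2+a_n^2.$$

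*Proof.* By rescaling the responses we may take $\sigma=1$. Put

$$k=\lceil(n\log n)^{1/(d+2\beta)}\rceil,\qquad a=a_n=ck^{-\beta},\qquad m=\lceil n/k^d\rceil,$$

$$K=\Big\lfloor\tfrac23\big(n/m-\sqrt{n/m}\,\log n\big)\Big\rfloor\le k^d .$$

Let $\chi$ be a smooth function with values in $[0,1]$ and compact support in $(0,1)^d$, equal to one at the center. Define

$$f_\xi=a\sum_{j\le K}\xi_j\,\chi(k(\cdot-t_j)).$$

For large $n$ we have $ma^2\log n\le2c^2$. Choose $c$ so small that Lemma 5.1 applies and, by (5.1), $f_\xi\in C^\beta_B$.

Call the centers of the first $K$ cubes the *sites*. In the first stage, every design takes $m$ observations at each site. Then, independently over the sites, $\mathcal D_\xi$ requests $m$ further observations at site $j$ with probability $\alpha_{\xi_j}$, evaluated at the responses at that site. The design $\mathcal D_0$ uses $\alpha_0$ at all sites. If the requests fit in the budget of $n$ observations, they are granted and the remaining observations are taken at the origin. Otherwise the whole second stage is taken at the origin.

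We compare both laws in the proposition with an intermediate experiment $\mathbb Q$. It uses $\mathcal D_0$, with responses of density $p_0$ at the sites and standard normal responses at the origin.

Under $\mathbb Q$, the number of requests is binomial with parameters $K$ and $1/2+O(n^{-2})$. The number of observations left for the origin is therefore

$$m\big(\sqrt{n/m}\,\log n+O_P(\sqrt{n/m})\big).$$

With probability tending to one, it lies between $0$ and $n_*=\lceil2\sqrt{nm}\log n\rceil$.

Imagine that all requests are granted. With $\xi$ uniform, the randomly ordered samples at the sites are then independent with law $\frac12\mathcal L(p_+,\alpha_+)+\frac12\mathcal L(p_-,\alpha_-)$. Under $\mathbb Q$ they are independent with law $\mathcal L(p_0,\alpha_0)$. By Lemma 5.1 they can be coupled to agree with probability $1-O(Kn^{-2})$. The budget is exceeded with vanishing probability, and the responses at the origin are standard normal in both cases. So the mixture and $\mathbb Q$ differ by $o(1)$, uniformly over symmetric events.

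It remains to compare $\mathbb Q$ with $\mathbb P^{\mathcal D_0}_{0,\sigma_n}$. Generate in advance $2m$ responses for each site and $n_*$ for the origin. Both experiments apply the same rule to these arrays, and under $\mathbb Q$ the arrays suffice with probability tending to one. A random sign has the same first three moments as a standard normal variable. By Lemma A.1 with $L=3$, the Kullback–Leibler divergence between the two laws of the arrays is

$$O(na^8+n_*a^4).$$

Since $\beta>d/4$, we have $m\ge n^{1/3+\eta}$ for some $\eta>0$ and large $n$. As $a^2\le1/m$, the divergence is $O(nm^{-4}+\sqrt n\,m^{-3/2}\log n)$, which tends to zero. Pinsker's inequality completes the proof. □

*Proof of Theorem 2.2.* Apply the proposition with $\sigma=\underline\sigma$ to the symmetric event $A=\{T_n\ge(\sigma+\sigma_n)/2\}$. The probability of $A$ under the mixture and the probability of $A^c$ under $\mathbb P^{\mathcal D_0}_{0,\sigma_n}$ add up to $1+o(1)$. In each case the estimation error is at least $(\sigma_n-\sigma)/2\asymp a_n^2$. □

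*Proof of Corollary 2.3.* The posterior median $T_n$ is symmetric. For $M\in\mathbb N$, let $F_M$ be the set of $(f,\sigma)\in\Theta_\beta$ such that

$$\mathbb P^{\mathcal D}_{f,\sigma}\big(|T_n-\sigma|>M/\sqrt n\big)\le\tfrac14$$

for all $n\ge M$ and all two-stage designs. For fixed $n$ and $\mathcal D$, the law of the data is continuous in total variation. The left side is thus lower semicontinuous in $(f,\sigma)$, and $F_M$ is closed.

Suppose $F_M$ has an interior point. Then it has one, say $(g,\sigma)$, with $\|g\|_\beta<B$ and $\sigma<\bar\sigma$. Apply Proposition 5.2 with radius $B-\|g\|_\beta$ to the responses $Y_i-g(x_i)$. This translation preserves symmetric events and two-stage designs. For large $n$, all the points $(g+f_\xi,\sigma)$ and $(g,\sigma_n)$ lie in $F_M$. Also $\sqrt n(\sigma_n-\sigma)\to\infty$, because $\beta<d/2$. The event $\{T_n\ge(\sigma+\sigma_n)/2\}$ then has probability at most $1/4$ under the mixture and at least $3/4$ under $(g,\sigma_n)$. This contradicts the proposition.

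Hence $\bigcup_MF_M$ is meagre. At a point outside this union, we can choose $M_j\to\infty$, increasing sample sizes $n_j$ and two-stage designs for which the displayed inequality fails. Under these designs $\sqrt n(T_n-\sigma_0)$ is not tight. □

### 5.3. Proof of Theorem 2.4

We transfer the construction of Section 2.1 to Hölder balls. The Gaussian signal has to be replaced by a bounded one, so the design must now control several conditional moments. For fixed designs, moment matching was used by Wang, Brown, Cai and Levine (2008). Here the moments are matched anew after every observation.

**Proposition 5.3.** *Let $\beta\le d/2$ and $B,\sigma>0$. There are numbers $a_n$ with $a_n^2\asymp\rho_n$, finitely supported laws $\Lambda_n$ on $C^\beta_B$, and nonrandomized $R_n$-stage designs $\mathcal D_n$ such that*

$$d_{TV}\Big(\int\mathbb P^{\mathcal D_n}_{f,\sigma}\,d\Lambda_n(f),\ \mathbb P^{\mathcal D_n}_{0,\sigma_n}\Big)\to0,\qquad\sigma_n^2=\sigma^2+a_n^2 .$$

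*Proof.* Again take $\sigma=1$, and let $\phi$ be the standard normal density. Put $L=\lfloor d/(2\beta)\rfloor+1$, so that

$$2(L+1)\beta>d+2\beta. \tag{5.7}$$

*Step 1: matching moments.* Let $z_1,\dots,z_L$ and $\omega_1,\dots,\omega_L>0$ be the nodes and weights of Gauss quadrature for $N(0,1)$. The equations

$$\sum_{l=1}^L\pi_lw_l^s=\int y^s\phi(y)\,dy,\qquad s=1,\dots,L, \tag{5.8}$$

hold for $(\pi,w)=(\omega,z)$. Their Jacobian in $w$ at this point is $(s\omega_lz_l^{s-1})_{s,l}$, which is nonsingular because the nodes are distinct. By the implicit function theorem there are $\delta,A>0$ and a continuous solution $w(\pi)\in[-A,A]^L$, defined for $|\pi-\omega|\le\delta$.

*Step 2: functions that realize all these values.* We claim that there are $C^\beta$ functions $\psi_1,\dots,\psi_L$, with compact support in $(0,1)^d$, such that the range of $\psi=(\psi_1,\dots,\psi_L)$ contains $[-A,A]^L$.

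If $L\le d$, take a smooth $\psi$ that is a suitable affine map on $[1/3,2/3]^d$. If $L>d$, put $q=\lceil L/d\rceil\ge2$. Then $(q-1)d\le L-1\le d/(2\beta)$, and so

$$q\le2(q-1)\le1/\beta.$$

There is a Peano curve from $[0,1]$ onto $[0,1]^q$ that is Hölder continuous of order $1/q$ (Milne (1980)). Apply a rescaled copy to each coordinate of $[1/3,2/3]^d$, extending the curve by constants. Keep $L$ of the $qd$ resulting components, and multiply by a smooth cutoff equal to one on $[1/3,2/3]^d$. This proves the claim.

For $w\in[-A,A]^L$, let $\psi^{-1}(w)$ be the lexicographically smallest preimage in $[0,1]^d$. This is a Borel function of $w$.

*Step 3: the prior and the design.* Put $M=\lceil n/R_n\rceil$, and let $k$ be the smallest integer such that

$$K:=k^d\ge\max\{2M,\ n^{d/(d+2\beta)}\}.$$

Let $a=a_n=ck^{-\beta}$. Then $a^2\asymp\rho_n$ and $na^2\le c^2K$. Draw $\xi_1,\dots,\xi_K$ independently from the law $\omega$ on $\{1,\dots,L\}$, and let $\Lambda_n$ be the law of

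$$f_\xi=a\sum_{j\le K}\psi_{\xi_j}(k(\cdot-t_j)).$$

By (5.1), $f_\xi\in C_B^\beta$ if $c$ is small.

The design keeps a probability vector $\pi^j$ for each cube, initially equal to $\omega$. Cube $j$ is *available* if $|\pi^j-\omega|\le\delta$. Each stage consists of $M$ observations, except that the last may be shorter. They are assigned to the first available cubes, one to each. In cube $j$ we observe at

$$x=t_j+k^{-1}\psi^{-1}(w(\pi^j)).$$

After seeing the response $Y$, we multiply $\pi^j_l$ by $\phi(Y-aw_l(\pi^j))$ and renormalize.

If fewer than $M$ cubes are available at the start of a stage, we say that the design *breaks down*. All remaining observations are then taken at the origin, and no further updates are made. This defines a nonrandomized design with at most $R_n$ stages.

Let $\bar{\mathbb P}$ be the mixture in the proposition. The likelihood factorizes over the cubes. So under $\bar{\mathbb P}$, given the observations so far, the $\xi_j$ are independent with laws $\pi^j$. Each cube is used at most once per stage. Hence, before breakdown, the next response has conditional density

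$$\bar p=\sum_l\pi_lp_l,\qquad p_l=\phi(\cdot-aw_l(\pi)), \tag{5.9}$$

where $\pi$ is the current vector of the cube being sampled.

*Step 4: breakdown is unlikely.* Under $\bar{\mathbb P}$, the increment $\zeta$ of $\pi$ in one update has conditional mean zero. By convexity of the $\chi^2$-divergence, its conditional second moment is

$$\sum_l\pi_l^2\,\chi^2(p_l,\bar p)\le\max_{l,l'}\chi^2(p_l,p_{l'})\le e^{4A^2a^2}-1\le C_1a^2,$$

where $C_1$ depends only on $A$ for $a\le1$.

Let $V=\sum_j|\pi^j-\omega|^2$. Its increment $2\langle\pi-\omega,\zeta\rangle+|\zeta|^2$ has conditional mean at most $C_1a^2$ and absolute value at most $2\sqrt2|\zeta|$. So the final value of $V$ is at most $C_1na^2$ plus a martingale with variance at most $8C_1na^2$.

Choose $c$ so small that $C_1c^2\le\delta^2/4$. At breakdown more than $K/2$ cubes are unavailable, so the final value of $V$ exceeds $\delta^2K/2$. By Chebyshev's inequality,

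$$\bar{\mathbb P}(\text{breakdown})\le\frac{8C_1na^2}{(\delta^2K/4)^2}\le\frac{32}{\delta^2K}\to0.$$

*Step 5: comparison.* Modify $\bar{\mathbb P}$ by letting the responses after breakdown be independent $N(0,1+a^2)$. By Step 4 this changes it by $o(1)$ in total variation. By (5.8) and Lemma A.1, each density (5.9) has divergence $O(a^{2(L+1)})$ from $N(0,1+a^2)$. By the chain rule, the modified law has Kullback–Leibler divergence $O(na^{2(L+1)})$ from $\mathbb P^{\mathcal D_n}_{0,\sigma_n}$. This tends to zero by (5.7), since $a\le cn^{-\beta/(d+2\beta)}$. Pinsker's inequality completes the proof. □

*Proof of Theorem 2.4.* (ii) Under any design, the parameters $(0,\underline\sigma)$ and $(0,\underline\sigma+2c/\sqrt n)$ give laws within total variation distance $1/3$ if $c$ is small. This yields the bound with $n^{-1/2}$, and settles the case $\beta>d/2$.

For $\beta\le d/2$, use the designs of Proposition 5.3 with $\sigma=\underline\sigma$. The event $\{T_n\ge(\sigma+\sigma_n)/2\}$ gives the bound with $\rho_n$, as in the proof of Theorem 2.2.

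If $\sqrt n\rho_n\not\to0$, then $\sqrt n(\sigma_n-\sigma)$ is bounded away from zero along a subsequence. For an efficient estimator, the probability of $\{T_n\le\sigma\}$ would tend to $1/2$ under the mixture. Under $(0,\sigma_n)$ it would stay bounded away from $1/2$ along that subsequence. This contradicts Proposition 5.3.

(i) If $\beta>d/2$, or for those $n$ with $\rho_n=n^{-2\beta/(d+2\beta)}$, use the posterior median from Theorem 3.2.

In the remaining cases $\rho_n=(R_n/n)^{2\beta/d}$ and $n/R_n\ge n^{d/(d+2\beta)}\to\infty$. Use the estimator of Lemma A.2, for which $k^{-2\beta}\asymp\eta^{-2\beta/d}\rho_n$. Choosing $k$ with $\eta\asymp1$ gives the stated rate. If $\beta\le d/2$ and $\sqrt n\rho_n\to0$, we are eventually in this case, and letting $\eta\to0$ slowly enough gives efficiency. □

## Appendix A: Two auxiliary lemmas

### A.1. Normal mixtures with matching moments

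**Lemma A.1.** *Let $|V|\le A$, and suppose the first $L$ moments of $V$ are those of a standard normal variable $G$. For $0<a\le1/2$, let $p(y)=\mathbb E\phi(y-aV)$ and let $p'$ be the $N(0,1+a^2)$ density. Then*

$$KL(p,p')\le\chi^2(p,p')\le Ca^{2(L+1)},$$

*where $C$ depends only on $A$ and $L$.*

*Proof.* We have $p'(y)=\mathbb E\phi(y-aG)\ge\phi(y)/2$, and

$$\int\frac{\phi(y-s)\phi(y-t)}{\phi(y)}\,dy=e^{st}.$$

Expanding the exponential gives

$$\chi^2(p,p')\le2\int\frac{(p-p')^2}{\phi}=2\sum_{s>L}\frac{a^{2s}}{s!}\big(\mathbb EV^s-\mathbb EG^s\big)^2 .$$

The bounds $\mathbb E|V|^s\le A^s$ and $(\mathbb E|G|^s)^2\le2^ss!$ justify the expansion and show that the sum is $O(a^{2(L+1)})$. □

### A.2. Residuals within stages

Let $\mathcal V_k$ be the space of functions that are polynomials of degree at most $\lceil\beta\rceil-1$ on each of the $k^d$ cubes. Its dimension is a constant times $k^d$. In each stage separately, fit the responses by least squares over $\mathcal V_k$. Let $P$ be the resulting block-diagonal projection on $\mathbb R^n$, let $\nu$ be its rank, and define $T_n\ge0$ by

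$$T_n^2=\frac{|(I-P)Y|^2}{n-\nu}.$$

**Lemma A.2.** *Suppose $\eta=R_n\dim\mathcal V_k/n\le1/2$. Uniformly over $\Theta_\beta$ and all $R_n$-stage designs,*

$$T_n^2-\sigma_0^2=\frac{\sigma_0^2}n\sum_{i=1}^n(Z_i^2-1)+O_P\Big(\frac{\sqrt\eta+k^{-\beta}}{\sqrt n}+k^{-2\beta}\Big).$$

*Proof.* Let $e=(I-P)(f_0(x_i))_{i\le n}$. Taylor's theorem gives $|e|^2\lesssim nk^{-2\beta}$, and $\nu\le\eta n$. We have

$$(n-\nu)(T_n^2-\sigma_0^2)=\sigma_0^2\sum(Z_i^2-1)-\sigma_0^2\big(|PZ|^2-\nu\big)+2\sigma_0\langle Z,e\rangle+|e|^2 .$$

The blocks of $P$ and $e$ that belong to a stage are determined before that stage starts. So $|PZ|^2-\nu$ and $\langle Z,e\rangle$ are sums of martingale differences over the stages, with variances at most $2\eta n$ and $O(nk^{-2\beta})$, respectively. Dividing by $n-\nu=n(1+O(\eta))$ gives the result. □
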